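\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Poisson concentration and exact error terms in the Generalized Chinese Restaurant Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $N_n(k)$ count the parts of size $k$ in the Generalized Chinese Restaurant Process with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$. Pereira, Oliveira and Ribeiro showed that, for $k$ up to a small power of $n$, this count concentrates around a random value $\lambda_k$. We compare the whole sequence of counts with conditionally independent Poisson variables of means $\lambda_k$. After one largest part is removed, any event of conditional Poisson probability at most $\delta$ has probability at most $\delta$ times a power of $\log(1/\delta)$. This gives Bernstein inequalities for all $k\le n$. We also prove that the counts of an arbitrary set of $o(n)$ sizes are jointly Poisson in total variation. For the sizes $1,\dots,b$ the distance has exact order $n^{\alpha-1}+(b/n)^{1-\alpha/2}$. We find its asymptotic value for every $b=o(n)$, and this value undergoes a transition at $b\approx n^{\alpha/(2-\alpha)}$.
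\end{abstract}

\maketitle

\section{Introduction}

The Generalized Chinese Restaurant Process (GCRP) is Pitman's two-parameter family of growing random partitions $\sP_n$ of $\{1,\dots,n\}$ \cite{Pit06}. It is a basic model for clustered data with power-law cluster sizes. We consider the regime where $\sP_n$ has about $Sn^\alpha$ parts, with $S>0$ random, and study the number $N_n(k)$ of parts of size $k$. Its first-order approximation is
\begin{equation}\label{lambda}
\lambda_k:=S\,n^\alpha p_k,\qquad p_k:=\frac{\alpha\,\Gamma(k-\alpha)}{\Gamma(1-\alpha)\,k!}.
\end{equation}
The main theorem of Pereira, Oliveira and Ribeiro \cite{POR} states that, with probability at least $1-e^{-A}$,
\begin{equation}\label{por}
|N_n(k)-\lambda_k|\le C\,p_kn^\alpha\,\epsilon^{\alpha+2}\Big(1+\frac{A}{\log n}\Big)
\quad\text{for all }k\le \frac{\epsilon\, n^{\alpha/(2\alpha+4)}}{(\log n)^{1/(\alpha+2)}}.
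\end{equation}

Our goal is to determine the joint behavior of the errors $N_n(k)-\lambda_k$. Given $S$, let $Z_1,Z_2,\dots$ be independent Poisson variables with means $\lambda_k$. Theorem \ref{thm:compare} transfers every concentration inequality for the $Z_k$ to the GCRP. In particular, it sharpens \eqref{por} and removes the restriction on $k$. Our main result, Theorem \ref{thm:main}, shows that
\[
d_{TV}\Big(\big(S,N_n(1),\dots,N_n(b)\big),\big(S,Z_1,\dots,Z_b\big)\Big)\asymp n^{\alpha-1}+\Big(\frac bn\Big)^{1-\alpha/2}
\]
for all $b\le n$, and gives the exact leading term whenever $b=o(n)$.

The argument in \cite{POR} uses martingales and an induction on $k$. We instead delete one large part, chosen with a smooth weight. The remaining counts have an explicit and slowly varying density with respect to the Poisson law, to which we apply a Poincar\'e inequality.

Section \ref{sec:model} describes the model. Section \ref{sec:results} contains the theorems, a comparison with earlier work and an outline of the proofs. Section \ref{sec:tools} recalls inequalities for Poisson variables, and Section \ref{sec:large} deals with large parts. In Section \ref{sec:density} we compute the density and prove Theorem \ref{thm:compare}. Section \ref{sec:hellinger} bounds the distance to the Poisson law, and Section \ref{sec:main} proves the main theorem. We end with some remarks and an appendix of analytic estimates.

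\medskip
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$. The set of finitely supported sequences $m=(m_k)_{k\ge1}$ of nonnegative integers is $\sM$, and $e_k$ is the $k$th unit vector. We put
\[
K(m)=\sum_k m_k,\qquad L(m)=\sum_k k\,m_k,\qquad W(m)=\sum_k k^4m_k .
\]
Unless we say otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $(\alpha,\theta)$ and may change from line to line. We always assume $n\ge n_0$.

\section{The model}\label{sec:model}

\subsection{Definitions}
Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. The process GCRP$(\alpha,\theta)$ starts from $\sP_1=\{\{1\}\}$. Let $V_n$ be the number of parts of $\sP_n$. Customer $n+1$ joins a given part of size $j$ with probability $(j-\alpha)/(n+\theta)$, and starts a new part with probability $(\theta+\alpha V_n)/(n+\theta)$. We regard $N_n=(N_n(k))_{k\ge1}$ as an element of $\sM$, so that $K(N_n)=V_n$ and $L(N_n)=n$.

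\subsection{The Poisson model}
The limit $S=\lim V_n/n^\alpha$ exists almost surely. In the notation of \cite{POR}, $S=V_*\,\Gamma(1+\theta)/\Gamma(1+\theta+\alpha)$, and \eqref{lambda} is exactly the centering used there. The weights $p_k$ satisfy
\begin{equation}\label{pk}
\sum_{k\ge1}p_k=1,\qquad \frac{p_{k+1}}{p_k}=\frac{k-\alpha}{k+1},\qquad p_k\sim\frac{\alpha}{\Gamma(1-\alpha)}k^{-1-\alpha}.
\end{equation}
When a value $S=s$ is fixed, we write $\lambda=sn^\alpha$ and $\lambda_k=\lambda p_k$. Let $\pi_s$ be the law on $\sM$ of independent Poisson variables with means $\lambda_k$. Throughout, $Z=(Z_k)_{k\ge1}$ has conditional law $\pi_S$ given $S$.

\subsection{Some background}
Let $g_s$ be the stable density on $(0,\infty)$ with Laplace transform $e^{-su^\alpha}$. It is smooth and positive, and $g_{s/x^\alpha}(1)=xg_s(x)$. Set $c_0=\Gamma(\theta+1)/(\alpha\Gamma(\theta/\alpha+1))$. We use three standard facts from \cite[Chapter 3]{Pit06}.

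\begin{itemize}
\item[(P1)] The partition $\sP_n$ is exchangeable, and for $L(m)=n$,
\[
\Pp(N_n=m)=c_0\,\frac{n!\,\Gamma(\theta/\alpha+K(m))}{\Gamma(n+\theta)}\prod_k\frac{p_k^{m_k}}{m_k!}.
\]
\item[(P2)] $V_n/n^\alpha\to S$ almost surely and in every $L^r$. The law of $S$ is
\[
\nu(ds)=c_0\,s^{\theta/\alpha-1}g_s(1)\,ds,
\]
and $\E S=\Gamma(\theta+1)/(\alpha\Gamma(\theta+\alpha))$.
\item[(P3)] Let $J_1,J_2,\dots$ be the part sizes of $\sP_n$, listed in order of least elements. Given $J_1,\dots,J_i$ with $r=n-J_1-\dots-J_i\ge1$, the variable $J_{i+1}-1$ is Binomial$(r-1,\beta)$, where $\beta\sim{\rm Beta}(1-\alpha,\theta+(i+1)\alpha)$.
\end{itemize}

We also need the function $\sigma(s):=-g_s'(1)/g_s(1)$, where the prime denotes the derivative in $x$. For example, $\sigma(s)=3/2-s^2/4$ when $\alpha=1/2$. By Lemma \ref{lem:stable},
\begin{equation}\label{Stail}
\Pp(S>u)\le Ce^{-cu},\qquad 0<\E\big[\sqrt S\,|\sigma(S)|\big]<\infty .
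\end{equation}

\section{Results}\label{sec:results}

The first result concerns rare events and involves all part sizes at once. Let $J$ be the largest part size in $\sP_n$, and let $N_n^-=N_n-e_J$. Put $\kappa=2+\alpha+\theta/\alpha$.

\begin{theorem}[Proven in subsection \ref{sec:proofcompare}]\label{thm:compare}
Let $\delta\in(0,1]$. Let $E\subset(0,\infty)\times\sM$ be a measurable set such that $\pi_s\{m:(s,m)\in E\}\le\delta$ for every $s>0$. Then
\[
\Pp\big((S,N_n^-)\in E\big)\le C\,\delta\,\log^{\kappa}(e/\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:bern}
Let $A\ge1$ and $A_k=A+2\log k$. With probability at least $1-CA^\kappa e^{-A}$,
\begin{equation}\label{bern1}
\forall k\ge1:\quad |N_n(k)-\lambda_k|\le\sqrt{2\lambda_kA_k}+\frac{A_k}{3}+1 .
\end{equation}
For each $f:\N\to[-1,1]$, with probability at least $1-CA^\kappa e^{-A}$,
\begin{equation}\label{bern2}
\Big|\sum_k f(k)\big(N_n(k)-\lambda_k\big)\Big|\le\Big(2A\sum_kf(k)^2\lambda_k\Big)^{1/2}+\frac A3+1 .
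\end{equation}
\end{corollary}

\begin{proof}
Replace $N_n$ by $Z$ and drop the terms $+1$. By Bernstein's inequality \eqref{bernstein} and a union bound, each statement then fails with $\pi_s$-probability at most $2e^{-A}\sum_kk^{-2}\le4e^{-A}$. Apply Theorem \ref{thm:compare}. Restoring the largest part changes each left-hand side by at most $1$.
\end{proof}

In its range of validity, the right-hand side of \eqref{por} is at least $c\,k\,n^{\alpha/2}(A+\log n)$. Combining \eqref{bern1} with \eqref{Stail} gives, with probability at least $1-e^{-A}$, the bound
\[
|N_n(k)-\lambda_k|\le C\big(k^{-(1+\alpha)/2}n^{\alpha/2}+1\big)(A+\log k)\qquad\text{for all }k\ge1.
\]
So \eqref{por} follows, with a gain of $k^{(3+\alpha)/2}$ in the error and with $\log k$ in place of $\log n$.

We turn to the law of the errors. For $I\subset[n]$, let $d_n(I)$ be the total variation distance between the laws of $(S,(N_n(k))_{k\in I})$ and $(S,(Z_k)_{k\in I})$. Put $\eta=\frac12\min(1-\alpha,\theta+\alpha)$.

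\begin{theorem}[Proven in subsection \ref{sec:proofsets}]\label{thm:sets}
Every $I\subset[n]$ satisfies $d_n(I)\le C(|I|/n)^{\eta}$. Conversely, $d_n(I)$ is bounded below by a positive constant depending only on $(\alpha,\theta,\beta)$ when $|I|\ge\beta n$. Hence $d_n(I_n)\to0$ if and only if $|I_n|=o(n)$.
\end{theorem}

For $I=[b]$ we determine the distance precisely. Write
\[
\eps_1=\Big(\frac bn\Big)^{1-\alpha/2},\qquad \eps_2=n^{\alpha-1},\qquad \eps=\eps_1+\eps_2,
\]
\[
\bar p_b=\sum_{k\le b}p_k,\qquad c_\alpha=\frac{\alpha}{(2-\alpha)\Gamma(1-\alpha)}.
\]
Let $\rho(s,m)$ be the density of the law of $(S,(N_n(k))_{k\le b})$ with respect to that of $(S,(Z_k)_{k\le b})$. Define
\begin{equation}\label{ell}
\ell(s,m)=\frac{\sigma(s)}{n}\sum_{k\le b}k(m_k-\lambda_k)-\frac{\alpha^2}{2n}\Big[\Big(\sum_{k\le b}(m_k-\lambda_k)\Big)^2-\sum_{k\le b}\lambda_k\Big].
\end{equation}

\begin{theorem}[Main; proven in section \ref{sec:main}]\label{thm:main}
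For all $n\ge n_0$ and $1\le b\le n$,
\begin{equation}\label{order}
c\,\eps\le d_n([b])\le C\,\eps .
\end{equation}
If $n\to\infty$ and $b=b_n=o(n)$, then
\begin{equation}\label{expansion}
\E\,\big|\rho(S,Z)-1-\ell(S,Z)\big|=o(\eps)
\end{equation}
and
\begin{equation}\label{exact}
d_n([b])\sim\frac12\,\E\Big|\,\eps_1\,\sigma(S)\sqrt{c_\alpha S}\;G_1+\eps_2\,\frac{\alpha^2\bar p_b}{2}\,S\,(1-G_2^2)\Big|,
\end{equation}
where $G_1,G_2$ are standard normal variables and $S,G_1,G_2$ are independent.
\end{theorem}

By \eqref{expansion}, we know the first correction to the Poisson probability of every event, uniformly over events. The two terms in \eqref{exact} balance at $b\approx n^{\alpha/(2-\alpha)}$. Since $\E|G_1|=\sqrt{2/\pi}$ and $\E|1-G_2^2|=4/\sqrt{2\pi e}$, we obtain the following.

\begin{corollary}
If $b=o(n^{\alpha/(2-\alpha)})$, then
\[
d_n([b])\sim\frac{\alpha\,\bar p_b\,\Gamma(\theta+1)}{\sqrt{2\pi e}\;\Gamma(\theta+\alpha)}\;n^{\alpha-1}.
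\]
If $n^{\alpha/(2-\alpha)}\ll b\ll n$, then
\[
d_n([b])\sim\sqrt{\frac{c_\alpha}{2\pi}}\;\E\big[\sqrt S\,|\sigma(S)|\big]\,\Big(\frac bn\Big)^{1-\alpha/2}.
\]
\end{corollary}

\subsection{Related work}
For fixed $k$, Bercu and Favaro \cite{BF24} proved a central limit theorem and a law of the iterated logarithm. They later obtained a Gaussian limit for the sequence of proportions $N_n(k)/V_n$ \cite{BF26}. Results on the total $V_n$ include concentration inequalities \cite{BF25} and a quenched functional limit theorem \cite{Wang}. Moderate deviations were studied by Favaro, Feng and Gao \cite{FFG}.

For one growing size $k$, Banderier, Kuba and Wallner \cite{BKW} found a mixed Poisson limit at $k\approx n^{\alpha/(1+\alpha)}$; see also Stufler \cite{Stu}. This is the scale up to which an extension of \eqref{por} was conjectured in \cite{POR}. Garza and Wang \cite{GW} describe the fluctuations in time of one count at and below this scale. Maller and Shemehsavar \cite{MS} treat linear statistics dominated by parts of size comparable to $n$. These are weak limit theorems. Our results concern a single time $n$, but control up to $o(n)$ counts jointly, in total variation and with the exact error. For instance, they give a central limit theorem for $N_n(k)$, centered at $\lambda_k$, for all $k=o(n^{\alpha/(1+\alpha)})$, without the $\log\log n$ restriction needed for the functional theorem in \cite{GW}.

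Ben-Hamou, Boucheron and Ohannessian \cite{BBO} proved Bernstein inequalities for occupancy counts in urn schemes. Applied to the GCRP, their bounds are centered at the conditional mean given all the limiting frequencies. In Corollary \ref{cor:bern} the centering depends on $S$ alone.

The models for Theorem \ref{thm:main} are the theorems of Arratia, Barbour and Tavar\'e \cite{ABT92} and of Arratia, Stark and Tavar\'e \cite{AST} for $\alpha=0$. In that case the Poisson means are the constants $\theta/k$, and for $\theta\ne1$ the distance has order $b/n$. We know of no earlier counterpart of \eqref{order}--\eqref{exact}, or of Theorem \ref{thm:compare}, for $\alpha>0$.

\subsection{Proof outline}
We start from the joint law of $S$ and $N_n$ (Lemma \ref{lem:joint}). This is a rewriting of Pitman's formula for the partition given $S$ \cite{Pit03}; related compound Poisson representations appear in \cite{DF}. The law is a Poisson law, restricted to $\{L(m)=n\}$ and multiplied by a function of $S$ and the number of parts.

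Deleting one part removes the restriction, because the deleted part absorbs whatever mass is left. Singling out a size-biased component is a standard device for logarithmic structures \cite{ABT03}. We bias by the fourth power of the size, so that the density changes little when a small part is added. The Poincar\'e inequality turns this into a bound on the Hellinger distance, an idea we take from Kontoyiannis, Harremo\"es and Johnson \cite{KHJ}. That bound also supplies uniform integrability. It is therefore enough to expand the density at typical points in order to find the exact constants.

\section{Inequalities for Poisson variables}\label{sec:tools}

In this section $s$ is fixed and $Z\sim\pi_s$. Directly from the definition,
\begin{equation}\label{mecke}
(m_j+1)\,\pi_s(m+e_j)=\lambda_j\,\pi_s(m).
\end{equation}
Bernstein's inequality states that, for $|f|\le1$ and $x>0$,
\begin{equation}\label{bernstein}
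\Pp\Big(\Big|\sum_kf(k)(Z_k-\lambda_k)\Big|>\Big(2x\sum_kf(k)^2\lambda_k\Big)^{1/2}+\frac x3\Big)\le2e^{-x}.
\end{equation}
The Poincar\'e inequality \cite[Theorem 18.7]{LP} states that, for square integrable $F$,
\[
{\rm Var}\,F(Z)\le\sum_k\lambda_k\,\E\big(F(Z+e_k)-F(Z)\big)^2.
\]

\begin{lemma}\label{lem:poincare}
Let $\varphi\ge0$ depend only on the coordinates in $I$, and assume $\E\varphi(Z)=1$. Then
\[
\Big(\frac12\E|\varphi(Z)-1|\Big)^2\le\E\big(\sqrt{\varphi(Z)}-1\big)^2\le2\sum_{k\in I}\lambda_k\,\E\big(\sqrt{\varphi(Z+e_k)}-\sqrt{\varphi(Z)}\big)^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. For the second, let $z=\E\sqrt{\varphi(Z)}\in[0,1]$. The middle term equals $2(1-z)\le2(1-z^2)=2\,{\rm Var}\sqrt{\varphi(Z)}$.
\end{proof}

\section{Estimates on the large parts}\label{sec:large}

\subsection{The largest part}

\begin{lemma}\label{lem:largest}
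For $u\ge1$ we have $\Pp(J\le n/u)\le Ce^{-cu}$. In particular, each moment of $n/J$ is bounded uniformly in $n$.
\end{lemma}

\begin{proof}
We may assume $u\ge8$ and $n\ge4$. Let $0\le i<u/2$, and condition on values $J_1,\dots,J_i\le n/u$. Then $r\ge n/2$ in (P3), and $\beta$ stochastically dominates a Beta$(1-\alpha,\theta+\alpha+u)$ variable. Multiplied by $u$, the latter converges in law to a Gamma$(1-\alpha)$ variable as $u\to\infty$. Hence $\Pp(\beta\ge4/u)\ge c$, uniformly in $u\ge8$.

When $\beta\ge4/u$, the binomial in (P3) has mean at least $(n/2-1)4/u\ge n/u$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. So $J_{i+1}>n/u$ with conditional probability at least $c/2$. Multiplying over $i$ gives $\Pp(J\le n/u)\le(1-c/2)^{u/2}$.
\end{proof}

\subsection{A marked part}
Given the whole process, mark one part of $\sP_n$, choosing each part of size $j$ with probability $j^4/W(N_n)$. Let $J^\circ$ be its size, and let $N_n^\circ=N_n-e_{J^\circ}$.

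\begin{lemma}\label{lem:marked}
For all $b\le n$ and $I\subset[n]$,
\[
\E\big[S/(J^\circ)^2\big]\le Cn^{-2},\qquad \Pp(J^\circ\le b)\le C(b/n)^3,\qquad \Pp(J^\circ\in I)\le C(|I|/n)^\eta .
\]
\end{lemma}

\begin{proof}
We have $W(N_n)\ge J^4$. Given the process, the mean of $(J^\circ)^{-2}$ is therefore at most $n/J^3$, and the probability of $\{J^\circ\le b\}$ is at most $b^3n/J^4$. The first two bounds follow from Lemma \ref{lem:largest} and Cauchy--Schwarz.

By exchangeability, $\Pp(J_1=j\mid N_n)=jN_n(j)/n$. Since $j^4/W(N_n)\le j/J$ for $j\le J$, we get
\[
\Pp(J^\circ\in I)\le\E\big[(n/J)\,{\bf 1}\{J_1\in I\}\big]\le C\,\Pp(J_1\in I)^{1/2}.
\]
By (P3),
\[
\Pp(J_1=j)=\binom{n-1}{j-1}\frac{{\rm B}(j-\alpha,\,n-j+\theta+\alpha)}{{\rm B}(1-\alpha,\,\theta+\alpha)}
\le\frac Cn\Big(\frac jn\Big)^{-\alpha}\Big(\frac{n-j+1}{n}\Big)^{\theta+\alpha-1}.
\]
Summing separately over the $j\in I$ below and above $n/2$ gives $\Pp(J_1\in I)\le C(|I|/n)^{2\eta}$.
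\end{proof}

\section{The density with respect to the Poisson law}\label{sec:density}

\subsection{A joint distribution}
Let $B$ be the limiting fraction of customers who sit at tables opened after time $n$, and put $Y=nB$. Let $\gamma_a(z)=z^{a-1}e^{-z}{\bf 1}\{z>0\}/\Gamma(a)$. Define
\[
\tau_s(dy)=e^{\lambda-y}g_\lambda(y)\,dy,\qquad
h(v,y)=\frac{\gamma_{n-\alpha v}(n-y)}{\gamma_n(n)}\quad(1\le v\le n),
\]
and $h(v,y)=0$ for $v>n$. The measure $\tau_s$ is a probability law with Laplace transform $\exp(\lambda-\lambda(1+u)^\alpha)$. Its mean is $\alpha\lambda$ and its variance is $\alpha(1-\alpha)\lambda$. We have $\sup\gamma_a\le Ca^{-1/2}$ for $a\ge1$, while $n-\alpha v\ge(1-\alpha)n$ and $\gamma_n(n)\ge cn^{-1/2}$. Therefore
\begin{equation}\label{hbound}
0\le h\le C .
\end{equation}

\begin{lemma}\label{lem:joint}
Given $\sP_n$, the law of $B$ is ${\rm Beta}(\theta+\alpha V_n,\,n-\alpha V_n)$. If $L(m)=n$, then
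\[
\Pp(S\in ds,\,N_n=m,\,Y\in dy)=\frac{n\,h(K(m),y)}{g_s(1)}\;\nu(ds)\,\pi_s(m)\,\tau_s(dy).
\]
\end{lemma}

\begin{proof}
Condition on $\sP_n$, with $N_n=m$. Put $v=K(m)$, $\theta'=\theta+\alpha v>0$ and $a=n-\alpha v$. By the seating rule, the later choices between new and old tables form a P\'olya urn with initial weights $\theta'$ and $a$. Independently of this urn, the customers at new tables are seated as in a GCRP$(\alpha,\theta')$. Hence $B\sim{\rm Beta}(\theta',a)$ and $S=B^\alpha S'$, where $S'$ is independent of $B$. By (P2), the density of $S'$ is $\Gamma(\theta')\,s^{\theta'/\alpha-1}g_s(1)/\Gamma(\theta'/\alpha)$.

Using $g_{s/x^\alpha}(1)=xg_s(x)$, we find that the conditional density of $(S,B)$ is
\[
\frac{\Gamma(n+\theta)}{\Gamma(a)\,\Gamma(\theta'/\alpha)}\,s^{\theta'/\alpha-1}(1-x)^{a-1}g_s(x),\qquad s>0,\ 0<x<1 .
\]
Multiplication by (P1) gives
\[
\Pp(S\in ds,N_n=m,B\in dx)=c_0\,s^{\theta/\alpha-1}\,n!\,\frac{(1-x)^{a-1}}{\Gamma(a)}\,g_s(x)\prod_k\frac{(sp_k)^{m_k}}{m_k!}\,ds\,dx .
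\]
The product over $k$ equals $e^\lambda n^{-\alpha v}\pi_s(m)$. Now substitute $y=nx$, and use $g_s(x)\,dx=g_\lambda(y)\,dy$ and $\gamma_n(n)=n^ne^{-n}/n!$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}\label{sec:proofcompare}
Let $m$ be a possible value of $N_n^-$, and let $j=n-L(m)$. On $\{N_n^-=m\}$ we have $J=j$ and $N_n=m+e_j$. By Lemma \ref{lem:joint}, \eqref{hbound}, \eqref{mecke} and \eqref{pk},
\[
\Pp(S\in ds,N_n^-=m)\le Cs^{\theta/\alpha-1}\,n\lambda_j\,\pi_s(m)\,ds\le Cs^{\theta/\alpha}(n/j)^{1+\alpha}\pi_s(m)\,ds .
\]
By Lemma \ref{lem:largest} and \eqref{Stail}, every $u\ge1$ thus satisfies
\begin{align*}
\Pp((S,N_n^-)\in E)&\le\Pp(J\le n/u)+\Pp(S>u)+Cu^{1+\alpha}\,\delta\int_0^us^{\theta/\alpha}\,ds\\
&\le Ce^{-cu}+Cu^\kappa\delta .
\end{align*}
The integral is finite because $\theta/\alpha>-1$. Take $u$ to be a large constant times $\log(e/\delta)$. \qed

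\subsection{Deleting the marked part}
Let $m\in\sM$ and $j=n-L(m)\ge1$. The event $\{N_n^\circ=m\}$ occurs when $N_n=m+e_j$ and one of the $m_j+1$ parts of size $j$ is marked. By Lemma \ref{lem:joint} and \eqref{mecke}, the law of $(S,N_n^\circ,Y)$ has density
\begin{equation}\label{Phi}
\Phi(s,m,y)=\frac{n\lambda_j}{g_s(1)}\cdot\frac{j^4}{W(m)+j^4}\cdot h(K(m)+1,y),\qquad j=n-L(m),
\end{equation}
with respect to $Q:=\nu(ds)\,\pi_s(dm)\,\tau_s(dy)$. We set $\Phi=0$ when $j\le0$.

For $I\subset[n]$, let $\rho_I^\circ$ be obtained from $\Phi$ by integrating out $y$ and the coordinates outside $I$. This is the density of $(S,(N_n^\circ(k))_{k\in I})$ with respect to $(S,(Z_k)_{k\in I})$. Its $\pi_s$-mean is $1$ for almost every $s$.

\section{Bounds for the distance to the Poisson law}\label{sec:hellinger}

\subsection{The Hellinger distance}

\begin{lemma}\label{lem:hellinger}
For every $I\subset[n]$,
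\[
\E\Big(\sqrt{\rho_I^\circ(S,Z)}-1\Big)^2\le C\Big(n^{2\alpha-2}+n^{\alpha-2}\sum_{k\in I}k^{1-\alpha}\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:poincare} for each $s$. The function $\sqrt{\rho^\circ_I}$ is the $L^2$ norm of $\sqrt\Phi$ in the integrated variables. By the triangle inequality for this norm, the left-hand side is at most
\begin{equation}\label{energy}
2\sum_{k\in I}\int\lambda_k\Big(\sqrt{\Phi(s,m+e_k,y)}-\sqrt{\Phi(s,m,y)}\Big)^2dQ .
\end{equation}
If $\Phi(s,m,y)=0$, then $j\le0$ or $y\ge n$, so $\Phi(s,m+e_k,y)=0$ as well. Otherwise, put $w_i=i^4p_i$ and $a=n-\alpha(K(m)+1)$. Then $\Phi(s,m+e_k,y)=\Phi(s,m,y)\,U_k^2R$, where
\[
R=\frac{\Gamma(a)}{\Gamma(a-\alpha)}(n-y)^{-\alpha},\qquad
U_k^2=\frac{w_{j-k}}{w_j}\cdot\frac{W(m)+j^4}{W(m)+k^4+(j-k)^4}\quad(k<j),
\]
and $U_k=0$ for $k\ge j$.

We claim that
\begin{equation}\label{Uk}
U_k\le C,\qquad |U_k-1|\le Ck/j .
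\end{equation}
By \eqref{pk}, $w_i\asymp i^{3-\alpha}$ and $|\log(w_{i+1}/w_i)|\le C/i$. So the first factor in $U_k^2$ is bounded, and it equals $1+O(k/j)$ for $k\le j/2$. For $k<j$ we also have
\[
j^4/8\le k^4+(j-k)^4\le j^4,\qquad j^4-(j-k)^4\le4kj^3 .
\]
So the second factor lies between $1$ and $1+32k/j$. This proves the first bound in \eqref{Uk}, and the second one for $k\le j/2$. For $k>j/2$ the second bound follows from the first.

Under the measure $\Phi\,dQ$ we have $j=J^\circ$, $a=n-\alpha V_n$ and $y=nB$. Thus \eqref{energy} equals
\[
2n^\alpha\sum_{k\in I}p_k\,\E\big[S(U_k\sqrt R-1)^2\big]
\le Cn^\alpha\sum_{k\in I}p_k\Big(k^2\,\E\big[S/(J^\circ)^2\big]+\E\big[S(\sqrt R-1)^2\big]\Big).
\]
The first expectation on the right is at most $Cn^{-2}$ by Lemma \ref{lem:marked}. The second is at most $Cn^{\alpha-2}$ by Cauchy--Schwarz and Lemma \ref{lem:beta}. We conclude with \eqref{pk}.
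\end{proof}

The sequences $N_n$ and $N_n^\circ$ agree on $I$ unless $J^\circ\in I$. Hence Lemmas \ref{lem:poincare} and \ref{lem:hellinger} give
\begin{equation}\label{general}
d_n(I)\le Cn^{\alpha-1}+C\Big(n^{\alpha-2}\sum_{k\in I}k^{1-\alpha}\Big)^{1/2}+\Pp(J^\circ\in I).
\end{equation}

\subsection{Proof of Theorem \ref{thm:sets}}\label{sec:proofsets}
Let $I$ be nonempty. The first two terms in \eqref{general} are at most $Cn^{\alpha-1}$ and $C(|I|/n)^{1/2}$, and both are at most $C(|I|/n)^\eta$. Lemma \ref{lem:marked} bounds the third.

Now suppose $|I|\ge\beta n$. At least $\beta n/2$ elements of $I$ exceed $\beta n/2$. Given $S$, the sum of $Z_k$ over these elements is Poisson, with mean at least $(\beta n/2)Sn^\alpha p_n\ge c\beta S$. So this sum is at least $2/\beta$ with probability bounded below independently of $n$ and $I$. In that case $\sum_{k\in I}kZ_k>n$, whereas $\sum_{k\in I}kN_n(k)\le n$ always holds. \qed

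\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The upper bound in \eqref{order} follows from \eqref{general} and $\Pp(J^\circ\le b)\le C(b/n)^3$. From now on, let $b=o(n)$ and $\rho^\circ=\rho^\circ_{[b]}$. Lemmas \ref{lem:marked} and \ref{lem:hellinger} give
\begin{equation}\label{reduce}
\E|\rho(S,Z)-\rho^\circ(S,Z)|\le2\,\Pp(J^\circ\le b)=o(\eps),\qquad \E\big(\sqrt{\rho^\circ(S,Z)}-1\big)^2\le C\eps^2 .
\end{equation}

In the next two subsections $s>0$ is fixed, and constants may depend on it. Expectations there refer to independent $Z\sim\pi_s$ and $Y\sim\tau_s$.

\subsection{A local estimate}
Let $K',L',W'$ be the values of $K,L,W$ at $(Z_k{\bf 1}\{k>b\})_k$. Put
\[
\Lambda=\sum_{k\le b}\lambda_k,\qquad \Lambda'=\lambda-\Lambda,\qquad D'=K'-\Lambda',\qquad \Omega=\frac{\max(W',b^4)}{n^4}.
\]
The cumulants of $K'$ and of $Y$ are $O(n^\alpha)$, so
\begin{equation}\label{moments}
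\|D'\|_r+\|Y-\alpha\lambda\|_r\le C_r\,n^{\alpha/2}\quad\text{for all }r\ge1.
\end{equation}
If $\Omega\le u^{-4}$, then $n/u\ge b\ge1$ and $Z_k=0$ for all $k>n/u$. By \eqref{pk}, this has probability at most $\exp(-cu^\alpha)$. Hence every moment of $\Omega^{-1}$ is bounded uniformly in $n$.

Let $F_n$ vanish on $(-\infty,0]$ and interpolate linearly the values
\[
F_n(j/n)=n\lambda_j(j/n)^4=sn^{\alpha-3}w_j,\qquad j\ge1.
\]
Let $F(t)=s\alpha\,t_+^{3-\alpha}/\Gamma(1-\alpha)$. By \eqref{pk}, $w_{j+1}-w_j\sim(3-\alpha)w_j/j$. It follows that $F_n\to F$ and $F_n'\to F'$ uniformly on $(-\infty,2]$, where we use right derivatives. For $\omega>0$ define
\[
\Psi_n(t,\omega)=\frac{F_n(t)}{\omega+t^4},\qquad \Psi(t,\omega)=\frac{F(t)}{\omega+t^4}.
\]
For $t\le2$, these functions and their $t$-derivatives are bounded by $C(1+\omega^{-2})$. Moreover, $\Psi_n\to\Psi$ and $\partial_t\Psi_n\to\partial_t\Psi$ locally uniformly there.

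\begin{lemma}\label{lem:local}
Let $t_n\le1$ with $t_n\to1$, and put $\psi_n=\Psi_n(t_n-L'/n,\Omega)$. Then
\begin{gather*}
\E\psi_n\to g_s(1),\qquad \E\,\partial_t\Psi_n(t_n-L'/n,\Omega)\to g_s'(1),\\
\E[\psi_nD']=o(n^{\alpha/2}),\qquad \E[\psi_n(D'^2-\Lambda')]=o(n^\alpha).
\end{gather*}
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume $\Lambda'/n^\alpha\to z\in[0,s]$. Let $(\xi_i)$ be a Poisson process on $(0,\infty)$ with intensity $s\alpha\,t^{-1-\alpha}dt/\Gamma(1-\alpha)$. Put $T=\sum\xi_i$ and $\Xi=\sum\xi_i^4$, so that $T$ has density $g_s$. We first show that
\begin{equation}\label{weak}
(L'/n,\ \Omega,\ D'/n^{\alpha/2})\Rightarrow(T,\ \Xi,\ \sqrt z\,G),
\end{equation}
where $G$ is standard normal and independent of $(\xi_i)$.

Fix $\beta>0$. By \eqref{pk}, the points $k/n>\beta$, taken with multiplicities $Z_k$, converge in law to the points $\xi_i>\beta$. They contribute $O_\Pp(1)$ to $D'$. The indices $b<k\le\beta n$ are independent of these points. Their contributions to $L'/n$ and $W'/n^4$ have mean $O(\beta^{1-\alpha})$. Their contribution to $D'$ is a centered Poisson variable of variance $\Lambda'-O(1)$. Letting $n\to\infty$ and then $\beta\to0$ proves \eqref{weak}. By Fatou's lemma, all moments of $\Xi^{-1}$ are finite.

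For bounded measurable $\varphi$, the Mecke formula \cite[Theorem 4.1]{LP} gives
\[
\E\varphi(T)=\E\sum_i\frac{\xi_i^4}{\Xi}\,\varphi(T)=\E\int_0^\infty\Psi(t,\Xi)\,\varphi(T+t)\,dt .
\]
Thus $g_s(x)=\E\Psi(x-T,\Xi)$ for almost every $x$, and by continuity for all $x<2$. Dominated convergence then gives $g_s'(1)=\E\,\partial_t\Psi(1-T,\Xi)$.

All variables in the statement are uniformly integrable after normalization, by \eqref{moments} and the moment bounds for $\Omega^{-1}$. The four claims now follow from \eqref{weak}. For the last two we use $\E G=\E(G^2-1)=0$.
\end{proof}

\subsection{Expansion at typical points}
For $m=(m_1,\dots,m_b)$, write
\[
\bar L=\sum_{k\le b}k\lambda_k,\qquad X=\frac{L(m)-\bar L}{n},\qquad D=K(m)-\Lambda .
\]
Then $\ell=\sigma(s)X-\alpha^2(D^2-\Lambda)/(2n)$. By \eqref{pk}, $\bar L\le Cn^\alpha b^{1-\alpha}=o(n)$.

\begin{lemma}\label{lem:expand}
There are numbers $c_n(s)$ with the following property. For each fixed $M$, uniformly over $m$ with $|X|\le M\eps_1$ and $|D|\le Mn^{\alpha/2}$,
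\[
\rho^\circ(s,m)=c_n(s)+\ell(s,m)+o(\eps).
\]
\end{lemma}

\begin{proof}
It is enough to consider an arbitrary sequence of such points $m=m_n$. Then $t_n:=1-L(m)/n\to1$. Put $v=K(m)+K'+1$. By \eqref{Phi},
\[
g_s(1)\rho^\circ(s,m)=\E\Big[\Psi_n\Big(t_n-\frac{L'}n,\ \frac{W(m)+W'}{n^4}\Big)\,h(v,Y)\Big].
\]

\smallskip\noindent{\it Step 1: the second argument of $\Psi_n$.}
Since $W(m)\le b^3L(m)\le b^3n$, this argument differs from $\Omega$ by at most $2(b/n)^3$. If $W'>0$, it is at least $\Omega$. If $W'=0$, the first argument is $t_n\ge1/2$. In both cases, replacing it by $\Omega$ changes $\Psi_n$ by at most $C(b/n)^3(1+\Omega^{-2})$. With \eqref{hbound} we obtain
\begin{equation}\label{step1}
g_s(1)\rho^\circ(s,m)=\E[\psi_n\,h(v,Y)]+o(\eps).
\end{equation}

\smallskip\noindent{\it Step 2: the factor $h$.}
Let $\zeta=\min(\alpha,1-\alpha)/5$. Let $\mathcal G$ be the event that $|D'|$ and $|Y-\alpha\lambda|$ are both at most $n^{\alpha/2+\zeta}$. Put
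\[
\Delta=\alpha(D+D')-(Y-\alpha\lambda),\qquad a=n-\alpha v,\qquad x=n-Y-a=\Delta+\alpha .
\]
On $\mathcal G$ we have $x=O(n^{\alpha/2+\zeta})$ and $v=\lambda+O(n^{\alpha/2+\zeta})$. Stirling's formula and a Taylor expansion give
\begin{align*}
\log h(v,Y)&=\frac12\log\frac na+(a-1)\log\Big(1+\frac xa\Big)-x+O(1/n)\\
&=\frac{\alpha\lambda-\Delta^2}{2n}+O\big(n^{\alpha/2+\zeta-1}+n^{2\alpha+2\zeta-2}+n^{3\alpha/2+3\zeta-2}\big).
\end{align*}
By the choice of $\zeta$, the error term is $o(\eps_2)$. So is the square of the main term, which is $O(n^{2\alpha+4\zeta-2})$. Hence, uniformly on $\mathcal G$,
\[
h(v,Y)=1+\frac{\alpha\lambda-\Delta^2}{2n}+o(\eps_2).
\]
By \eqref{moments}, $\Pp(\mathcal G^c)$ decays faster than any power of $n$. The variables $\psi_n$, $h$ and $\Delta/n^{\alpha/2}$ have bounded moments. By H\"older's inequality, we may therefore use this expansion in \eqref{step1} without restricting to $\mathcal G$.

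Averaging over $Y$, whose variance is $\alpha(1-\alpha)\lambda$, turns $\alpha\lambda-\Delta^2$ into
\[
\alpha^2\big(\lambda-(D+D')^2\big)=-\alpha^2\big[(D^2-\Lambda)+2DD'+(D'^2-\Lambda')\big].
\]
Lemma \ref{lem:local} now yields
\[
g_s(1)\rho^\circ(s,m)=\E\psi_n-g_s(1)\,\frac{\alpha^2}{2n}(D^2-\Lambda)+o(\eps).
\]

\smallskip\noindent{\it Step 3: the term $\E\psi_n$.}
The function $H_n(t)=\E\Psi_n(t-L'/n,\Omega)$ is Lipschitz on $t\le1$. By Lemma \ref{lem:local}, its right derivative is $g_s'(1)+o(1)$, uniformly between $t_n$ and $\bar t_n:=1-\bar L/n$. Since $t_n=\bar t_n-X$,
\[
\E\psi_n=H_n(t_n)=H_n(\bar t_n)-g_s'(1)X+o(\eps_1).
\]
The lemma follows with $c_n(s)=H_n(\bar t_n)/g_s(1)$.
\end{proof}

\subsection{Conclusion}
We let $S$ be random again, and evaluate $X$, $D$ and $\ell$ at $(S,Z)$. We have
\begin{equation}\label{variances}
\E[X^2\mid S]\le CS\eps_1^2,\qquad \E[D^2\mid S]=\Lambda\le Sn^\alpha,\qquad \E[(D^2-\Lambda)^2\mid S]=2\Lambda^2+\Lambda .
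\end{equation}
Hence $\E[(\ell/\eps)^2\mid S]\le\chi^2$, where $\chi=C(\sqrt S\,|\sigma(S)|+S+1)$ is integrable by \eqref{Stail}. It follows that
\[
\E\big[\,|\ell/\eps|\,{\bf 1}\{|\ell/\eps|>u\}\big]\le\E\min(\chi,\chi^2/u),
\]
so the variables $\ell/\eps$ are uniformly integrable. Next,
\[
\frac{|\rho^\circ-1|}{\eps}\le\frac{(\sqrt{\rho^\circ}-1)^2}{\eps}+\frac{2\,|\sqrt{\rho^\circ}-1|}{\eps}.
\]
By \eqref{reduce}, the first term tends to $0$ in $L^1$ and the second is bounded in $L^2$. Thus the sequence $\mathcal E(S,Z)$ is uniformly integrable, where $\mathcal E:=(\rho^\circ-1-\ell)/\eps$. Its conditional mean given $S$ is zero.

\smallskip\noindent{\it Proof of \eqref{expansion}.}
Let $\tilde Z$ be a conditionally independent copy of $Z$ given $S$. By Lemma \ref{lem:expand}, \eqref{variances} and Chebyshev's inequality, $\mathcal E(S,Z)-\mathcal E(S,\tilde Z)\to0$ in probability given $S=s$, for every $s$. The same then holds unconditionally, and in $L^1$ by uniform integrability. Jensen's inequality gives
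\[
\E|\mathcal E(S,Z)|\le\E|\mathcal E(S,Z)-\mathcal E(S,\tilde Z)|\to0 .
\]
Together with \eqref{reduce}, this proves \eqref{expansion}. In particular, $d_n([b])=\frac12\E|\ell|+o(\eps)$.

\smallskip\noindent{\it Proof of \eqref{exact}.}
Let $\ell_*$ be the variable inside the absolute value in \eqref{exact}. We show that $\E|\ell|-\E|\ell_*|=o(\eps)$. Passing to a subsequence, we may assume that $\eps_1/\eps$ converges, and that $b$ is constant or tends to infinity. Condition on $S=s$. Then $D/\sqrt\Lambda\Rightarrow G_2$, and $\Lambda=s\bar p_bn^\alpha$.

If $b$ is constant, then $\eps_1=o(\eps)$, and the terms containing $X$ and $G_1$ are negligible. If $b\to\infty$, then $X/\eps_1$ is a centered compound Poisson variable. Its variance tends to $c_\alpha s$ and its jumps are at most $(b/n)^{\alpha/2}\to0$. Its covariance with $D/\sqrt\Lambda$ is $O(b^{-\alpha/2})$. Hence
\[
(X/\eps_1,\ D/\sqrt\Lambda)\Rightarrow(\sqrt{c_\alpha s}\,G_1,\ G_2).
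\]
In both cases $\ell/\eps$ and $\ell_*/\eps$ have the same conditional limit law. Their conditional second moments are at most $\chi^2$, after increasing $C$ if necessary. So their conditional absolute means have the same limit, and dominated convergence in $s$ gives the claim.

Finally, apply Jensen's inequality to $\E|\ell_*|$, once given $(S,G_1)$ and once given $(S,G_2)$. By \eqref{Stail} and $\bar p_b\ge\alpha$, this gives $\E|\ell_*|\ge c\max(\eps_1,\eps_2)$. The error $o(\eps)$ is therefore of smaller order than the main term, and \eqref{exact} follows.

\smallskip\noindent{\it The lower bound in \eqref{order}.}
If this bound failed, there would be a sequence with $n\to\infty$ and $d_n([b_n])/\eps\to0$. Along a subsequence, either $b_n=o(n)$ or $b_n\ge\beta n$ for some $\beta>0$. The first case contradicts \eqref{exact}, and the second contradicts Theorem \ref{thm:sets}. \qed

\section{Final remarks}
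We have not optimized the exponents $\kappa$ and $\eta$. It would be interesting to find the exact order of $d_n(I)$ for general sets $I$, where isolated large sizes should contribute non-Gaussian terms to \eqref{exact}.

Our results hold at a fixed time $n$. A version of Theorem \ref{thm:main} for the counts at several times would add error bounds to the dynamical limit theorems of \cite{GW}.

\appendix

\section{Some estimates on stable and Beta laws}

\begin{lemma}\label{lem:stable}
We have $g_s(1)+|g_s'(1)|\le Cse^{-cs}$ for all $s>0$, and $g_s'(1)\neq0$ for all small $s$. Consequently, \eqref{Stail} holds.
\end{lemma}

\begin{proof}
For $s\le1$ we use the classical series \cite[Section XVII.6]{Fel}
\[
g_s(x)=\frac1\pi\sum_{i\ge1}\frac{(-1)^{i+1}}{i!}\,\Gamma(i\alpha+1)\sin(\pi i\alpha)\,s^ix^{-i\alpha-1}.
\]
It shows that $g_s(1)/s$ and $g'_s(1)/s$ have finite nonzero limits as $s\to0$. For $s\ge1$, Laplace inversion gives
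\[
g_s(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{x(1+iu)-s(1+iu)^\alpha}\,du .
\]
Here $s\,{\rm Re}(1+iu)^\alpha\ge\frac12\cos(\pi\alpha/2)\,(s+|1+iu|^\alpha)$. So the integral and its $x$-derivative at $x=1$ are at most $Ce^{-cs}$ in absolute value. Now \eqref{Stail} follows from (P2), since
\[
\E[\sqrt S\,|\sigma(S)|]=c_0\int_0^\infty s^{\theta/\alpha-1/2}\,|g_s'(1)|\,ds.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:beta}
Let $a=n-\alpha V_n$ and $R=(n-nB)^{-\alpha}\,\Gamma(a)/\Gamma(a-\alpha)$. Then $\E(\sqrt R-1)^4\le Cn^{2\alpha-4}$.
\end{lemma}

\begin{proof}
Condition on $V_n$. Put $\theta'=\theta+\alpha V_n$ and $\bar B=\theta'/(n+\theta)$. Since $a\ge(1-\alpha)n$, we have $\Gamma(a)/\Gamma(a-\alpha)=a^\alpha(1+O(1/n))$. Therefore
\[
\sqrt R=(1+O(1/n))\Big(\frac{1-\bar B}{1-B}\Big)^{\alpha/2},\qquad
|\sqrt R-1|\le\frac Cn+C\,\frac{|B-\bar B|}{1-B}.
\]
By Lemma \ref{lem:joint}, $B\sim{\rm Beta}(\theta',a)$, so
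\[
\E(1-B)^{-8}=\prod_{i=1}^8\frac{n+\theta-i}{a-i}\le C.
\]
Write $B=\Gamma_1/(\Gamma_1+\Gamma_2)$, with independent Gamma variables of shapes $\theta'$ and $a$. The sum $\Gamma_1+\Gamma_2$ has mean $n+\theta$ and is independent of $B$. Moreover,
\[
(B-\bar B)(\Gamma_1+\Gamma_2)=(1-\bar B)(\Gamma_1-\theta')-\bar B\,(\Gamma_2-a).
\]
Taking $L^8$ norms gives
\[
(n+\theta)\,\|B-\bar B\|_8\le C\big(\sqrt{\theta'}+\bar B\sqrt a\big)\le C\sqrt{V_n}.
\]
By Cauchy--Schwarz, $\E[(\sqrt R-1)^4\mid V_n]\le CV_n^2/n^4$. Finally, $\E V_n^2\le Cn^{2\alpha}$ by (P2).
\end{proof}

\end{document}
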